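# Coupling extreme values of regenerative processes with extremal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(t)$ be the maximum of a regenerative process over the cycles begun by time $t$. Assume that the cycle length $T$ has finite mean and that the law of the cycle maximum has no atom at its right endpoint. We couple $M$ with an extremal process, run at the deterministic clock $t/\mathbf E\min(T,t)$, so that the two paths eventually coincide up to a bounded time lag. All possible lags are found; the lag can be zero if and only if $T$ is spread out. We also determine when the clock can be taken linear. For continuous cycle maxima this happens if and only if $\mathbf E[T_1T_2\log^+\min(T_1,T_2)]<\infty$, where $T_1,T_2$ are independent cycle lengths. The laws of iterated and triple logarithms of Marynych and Matsak follow. For continuous cycle maxima we obtain second-order versions of these laws without any regular variation assumption. Applications to queues and to birth and death processes are given.

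## 1 Introduction and main results

Extremes of queues, birth and death processes and other regenerative models are usually studied by comparison with independent identically distributed (i.i.d.) variables. The basic distributional result is due to Rootzén [20]: if the mean cycle length is finite, then the distribution function of the running maximum is uniformly close to a power of that of the cycle maximum.

Almost sure (a.s.) behavior was considered by Glasserman and Kou [4] for cycle maxima with exponential tails. Marynych and Matsak [13] proved a law of the iterated logarithm for the $\limsup$ and a law of the triple logarithm for the $\liminf$ under a regular variation condition. Related results on discrete distributions can be found in [1, 14]. The method of [13] is to evaluate the maximum of the i.i.d. cycle maxima at the random number of completed cycles. The error in this index is $o(t)$ in general, and of order $\sqrt t$ when the cycle length has finite positive variance.

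We show that, for a different choice of the i.i.d. sequence, the random index can be replaced by a deterministic one with a *bounded* error. In continuous time the error can often be removed altogether. No regularity of the tail is required, and the maximum of a cycle may depend on its length in any way.

The idea of making the records of a dependent sequence eventually equal to those of an i.i.d. sequence is due to Haiman. He and his coauthors carried it out, under additional conditions, for stationary $m$-dependent, Gaussian and Markov sequences [7–10]. These are the closest earlier results known to us. Here the only assumption on the cycle length is a finite mean, and the conditions on the lag and on linearity of the clock are necessary as well as sufficient.

Let us fix notation. Let $X=(X(t))_{t\ge0}$ be a regenerative process with i.i.d. cycles of lengths $T_k\in(0,\infty)$ and regeneration epochs $S_0=0$, $S_k=T_1+\dots+T_k$. Put
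$$Y_k=\sup_{S_{k-1}\le s<S_k}X(s),\qquad \bar X(t)=\sup_{0\le s<t}X(s),\qquad N(t)=\max\{k:S_k\le t\}.$$
Write $(T,Y)=(T_1,Y_1)$ and $\alpha_T=\mathbf ET$. Let $F$ be the distribution function of $Y$, with right endpoint $x_F\le\infty$, and let $\bar F=1-F$, $R=-\log\bar F$. **Throughout we assume that $Y<x_F$ a.s.** Otherwise $\bar X$ is eventually constant.

The main theorem of [13] is as follows. Suppose that $\alpha_T<\infty$ and $R=R_0+O(1)$, where $R_0$ is eventually differentiable and increases to infinity, and $(R_0^{-1})'$ is regularly varying. Put $r_0=R_0'$, $A_0(t)=R_0^{-1}(\log(t/\alpha_T))$, $L_2=\log\log$ and $L_3=\log L_2$. Then a.s.
$$\limsup_{t\to\infty}\frac{r_0(A_0(t))(\bar X(t)-A_0(t))}{L_2(t)}=1,\qquad \liminf_{t\to\infty}\frac{r_0(A_0(t))(\bar X(t)-A_0(t))}{L_3(t)}=-1.\tag{1}$$

Call the $k$-th cycle a *record cycle* if $Y_k>Y_j$ for all $j<k$. Inside a record cycle $\bar X$ may climb in an arbitrary way, so we state our theorems for
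$$M(t)=\max_{k\le N(t)+1}Y_k .$$
We have $\bar X(t)=M(t)$ outside the record cycles, and
$$M(S_{N(t)}-)=\bar X(S_{N(t)})\le\bar X(t)\le M(t)=\bar X(S_{N(t)+1}),\qquad t\ge S_1.\tag{2}$$

Let $z_n$ denote the maximum of the first $n$ terms of an i.i.d. sequence with distribution function $F$. Let $Z(t)$ denote the maximum of those terms of such a sequence which have arrived by time $t$, when arrivals follow an independent Poisson process of rate one. Thus $Z$ is an extremal process with $\mathbf P(Z(t)\le x)=e^{-t\bar F(x)}$. Our clock is
$$\ell(t)=\frac{t}{\mathbf E\min(T,t)},$$
a function familiar from Erickson's bounds for the renewal function [2].

Recall that $T$ is *spread out* if the law of some $S_n$ is not singular with respect to Lebesgue measure. It is *arithmetic with span $d$* if $d>0$ is the largest number such that $T\in d\mathbb Z$ a.s.

**Definition 1.** A number $c\ge0$ is an *admissible lag* if one of the following holds:

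1. $T$ is spread out;
2. $T$ is nonarithmetic and $c>0$;
3. $T$ is arithmetic with span $d$ and $c\ge d$.

Every law of $T$ has an admissible lag.

**Theorem 1.** *Let $\alpha_T<\infty$ and $c\ge0$. The processes $X$ and $Z$ can be defined on one probability space so that*
$$Z(\ell(t))\le M(t)\le Z(\ell(t+c))\quad\text{for all sufficiently large }t\quad\text{a.s.}\tag{3}$$
*if and only if $c$ is an admissible lag.*

In particular, if $T$ is spread out and $\alpha_T<\infty$, one can arrange that $M(t)=Z(\ell(t))$ for all large $t$. Every tail event then has the same probability for $M$ as for $Z\circ\ell$.

Although $\ell(t)\sim t/\alpha_T$, the clock cannot always be replaced by a linear one. The next result is a dichotomy in the spirit of Kakutani [11].

**Theorem 2.** *Let $\alpha_T\le\infty$ and $0<a<\infty$, and let $c$ be an admissible lag. A coupling satisfying (3) with $t/a$ in place of $\ell(t)$ exists if and only if $\alpha_T=a$ and*
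$$J:=\int_{(-\infty,x_F)}\Big(\mathbf E\big(T-1/\bar F(x)\big)^+\Big)^2\,\frac{dF(x)}{\bar F(x-)}<\infty .\tag{4}$$
*When $\alpha_T<\infty$, condition (4) follows from*
$$\mathbf E\big[T_1T_2\log^+\min(T_1,T_2)\big]<\infty,\tag{5}$$
*and it is equivalent to (5) if $\inf_{x<x_F}\bar F(x)/\bar F(x-)>0$.*

The last infimum is positive for continuous $F$, and also under the assumptions of (1). Condition (5) holds if $\mathbf E[T\sqrt{\log^+T}]<\infty$.

**Corollary 1.** *Let $\alpha_T<\infty$.*

*(i) Under any coupling (3), the set $\{t:\bar X(t)\ne Z(\ell(t))\}$ has density zero a.s., and $\mathbf P(\bar X(t)\ne Z(\ell(t)))\to0$ as $t\to\infty$.*

*(ii) The process $X$ and the sequence $(z_n)$ can be coupled so that a.s., for all large $t$,*
$$z_{\lfloor\ell(t)\rfloor}\le M(t)\le z_{\lfloor\ell(t)\rfloor+3}.\tag{6}$$

*(iii) If $T$ is spread out and $F$ is continuous, then the starting times of the record cycles can be coupled to coincide eventually with a Poisson process of intensity $d\log\ell(t)$. A Borel set $A\subset[1,\infty)$ a.s. contains finitely or infinitely many of them according as $\int_A dt/t$ converges or diverges.*

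*If (4) holds, the same statements are true for the clock $t/\alpha_T$.*

Part (i) strengthens Rootzén's approximation to total variation. Part (ii) gives the two laws of [13], and it also gives their next terms.

**Corollary 2.** *If $\alpha_T<\infty$ and $F$ is continuous, then a.s.*
$$\limsup_{t\to\infty}\frac{R(\bar X(t))-\log t-L_2(t)}{L_3(t)}=1,\qquad \limsup_{t\to\infty}\frac{\ell(t)e^{-R(\bar X(t))}-L_2(t)}{L_3(t)}=2.\tag{7}$$

**Remark 1.** To recover (1) and its discrete counterpart [13, Theorem 2], insert the i.i.d. laws [13, Lemmas 2 and 4] into (6) and use (2). As shown in [13, Section 3], those relations are insensitive to replacing $t$ by $t(1+o(1))$. The second relation in (7) is sensitive to it. If $\mathbf E(T-t)^+\sim L_2(t)^{-1/2}$, then replacing $\ell(t)$ by $t/\alpha_T$ changes the value $2$ to $-\infty$.

Section 2 contains auxiliary results on records and geometric sums. The theorems and corollaries are proved in Section 3, and examples are given in Section 4.

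## 2 Preliminaries

The letter $C$ denotes constants depending only on the law of $(T,Y)$, on $c$ and on the clock. Products of measures are convolutions, $1=\delta_0$, and $\|\cdot\|$ is the total variation norm, so that probability measures have norm one. The exponential law with rate $\lambda$ is denoted by $e_\lambda$. If a probability measure $\nu$ on $[0,\infty)$ has a nonincreasing density bounded by $\lambda$, then
$$\|\nu(1-\delta_s)\|\le2\min(1,\lambda|s|).\tag{8}$$

Let $1=n_1<n_2<\cdots$ be the indices of the record cycles. Put $p_0=1$ and, for $k\ge1$,
$$x_k=Y_{n_k},\quad p_k=\bar F(x_k),\quad V_k=T_{n_k},\quad \sigma_k=S_{n_k-1},\quad W_k=\sigma_{k+1}-\sigma_k-V_k .$$
Then $x_k\uparrow x_F$ and $M=x_k$ on $[\sigma_k,\sigma_{k+1})$. Let $\mathcal R$ be the $\sigma$-field generated by all pairs $(x_k,V_k)$.

The first cycle with maximum above $x$ is independent of the finite string of cycles before it. Hence, given $\mathcal R$, the variables $W_k$ are independent with laws $w_{x_k}$, where
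$$w_x=\bar F(x)\sum_{n\ge0}\big(\mathbf P(T\in\cdot\,,\,Y\le x)\big)^n .\tag{9}$$

Let $\eta_0,\eta_1,\dots$ be independent standard exponential variables, independent of $X$, and put
$$\Gamma_k=\sum_{j=0}^{k-1}\eta_j/p_j .$$
The step function equal to $x_k$ on $[\Gamma_k,\Gamma_{k+1})$, and to $-\infty$ before $\Gamma_1$, is a copy of $Z$.

When $\alpha_T<\infty$, our errors are measured by
$$\varepsilon(p)=p\,\mathbf E\big[\min(T,1/p)^2\big].$$
The function $\varepsilon(p)/p$ is nonincreasing and $p\,\varepsilon(p)$ is nondecreasing. For $0<p\le1$,
$$p\,\varepsilon(1)\le\varepsilon(p)\le\alpha_T,\qquad \mathbf P(T>1/p)\le p\,\varepsilon(p),\qquad \int_0^\infty\varepsilon(u)\frac{du}{u}=2\alpha_T .\tag{10}$$
The last identity follows from Fubini's theorem. It is the reason why a finite mean suffices.

**Lemma 1.** *We have $\sum_k\sqrt{p_k}<\infty$ a.s. If $\alpha_T<\infty$ and $Q_k=\sum_{j=0}^kp_k/p_j$, then a.s.*
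$$\sum_k\varepsilon(p_k)Q_k^2<\infty,\qquad\sum_kp_kV_k<\infty,\qquad p_kV_{k+1}\to0 .$$

*Proof.* For $i\ge0$, let $K_i$ be the number of $k\ge1$ with $p_k\in(2^{-i-1},2^{-i}]$. Since $\mathbf P(\bar F(Y)\le v)\ge v$ for $v\in[0,1]$, each step from this interval leaves it with conditional probability at least $1/2$. So $\mathbf P(K_i>j)\le2^{-j}$, and $\mathbf E\sum_k\sqrt{p_k}<\infty$.

If $p_k$ lies in the $i$-th interval, then $Q_k\le1+2\sum_{l\le i}2^{l-i}K_l$. The $L^3$ norm of this bound is bounded in $i$. By Hölder's inequality and (10),
$$\mathbf E\sum_k\varepsilon(p_k)Q_k^2\le C\sum_i\varepsilon(2^{-i})<\infty .$$

Summing over the index of the record cycle gives, for measurable $f\ge0$,
$$\mathbf E\sum_kf(x_k,V_k)=\mathbf E\Big[f(Y,T)\sum_{n\ge1}F(Y-)^{n-1}\Big]=\mathbf E\frac{f(Y,T)}{\bar F(Y-)} .\tag{11}$$
In particular $\mathbf E\sum_kp_kV_k\le\alpha_T$.

Finally, for $0<y\le1$,
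$$\mathbf P(p_kV_{k+1}>y\mid x_k)\le p^{-1}\mathbf P(T>y/p)\big|_{p=p_k}\le\varepsilon(p_k)/y^2 .$$
Since $Q_k\ge1$, the expectations of these bounds are summable, and the Borel–Cantelli lemma applies. ∎

The next lemma uses the familiar extraction of a Bernoulli part, as in Mineka's coupling [15].

**Lemma 2.** *Let $G\ge G_0$ be nonnegative measures on $[0,\infty)$ with $q=1-\|G\|>0$. Put $w=q\sum_{n\ge0}G^n$ and $\Pi=\exp(G_0-\|G_0\|)$. Suppose that*
$$\Pi\ge\gamma\,\nu(\rho_1+\rho_2)/2\tag{12}$$
*for some $\gamma>0$ and probability measures $\nu,\rho_1,\rho_2$. Then $\|w(\rho_1-\rho_2)\|\le2\sqrt{\pi q/\gamma}$.*

*Proof.* By the binomial formula and unimodality of the binomial coefficients,
$$\Big\|(\rho_1-\rho_2)\Big(\frac{\rho_1+\rho_2}2\Big)^j\Big\|\le2^{-j}\sum_i\Big|\binom ji-\binom j{i-1}\Big|=2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}} .$$
By (12), $\Pi^n$ is a mixture of probability measures containing $j$ factors $(\rho_1+\rho_2)/2$, where $j$ is binomial with parameters $n,\gamma$. The mean of $1/(j+1)$ is at most $1/(\gamma(n+1))$. Jensen's inequality gives
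$$\|\Pi^n(\rho_1-\rho_2)\|\le2/\sqrt{\gamma(n+1)} .$$
Now $w=q\int_0^\infty e^{-qt}\exp(t(G-\|G\|))\,dt$, and $\exp(t(G-\|G\|))$ is the product of $\Pi^{\lfloor t\rfloor}$ and a probability measure. Therefore
$$\|w(\rho_1-\rho_2)\|\le q\int_0^\infty e^{-qt}\frac{2\,dt}{\sqrt{\gamma t}}=2\sqrt{\pi q/\gamma}.\qquad∎$$

For $x<x_F$ and $p=\bar F(x)$, put
$$m(x)=\mathbf E[T;\,Y\le x,\ T\le1/p],\qquad\mu(t)=\mathbf E\min(T,t).$$
Then $m(x)\uparrow\alpha_T$ as $x\uparrow x_F$. If $\alpha_T<\infty$, the Cauchy–Schwarz inequality and (10) give
$$0\le\mu(1/p)-m(x)=\frac{\mathbf P(T>1/p)}p+\mathbf E[T;\,T\le1/p,\ Y>x]\le\varepsilon(p)+\sqrt{\varepsilon(p)}\le C\sqrt{\varepsilon(p)} .\tag{13}$$

The key estimate is a total variation form of Rényi's theorem on geometric sums. The second identity in (14) below, which describes the equilibrium law of a geometric sum, is known and underlies the bounds in [16]. Total variation bounds for integer-valued summands are given in [17]. The splitting in Step 3 imitates the usual proofs of Wiener's lemma.

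**Lemma 3.** *Let $\alpha_T<\infty$ and let $c$ be admissible. There exist $x_*<x_F$ with $m(x_*)\ge\alpha_T/2$ and a probability measure $\beta$ on $[0,c]$ such that*
$$\|\beta w_x-e_{p/m(x)}\|\le C\big(\sqrt p+\varepsilon(p)\big),\qquad x_*\le x<x_F,\quad p=\bar F(x).$$

*Proof.* **Step 1.** We remove the long cycles. Put
$$G=G_x=\mathbf P(T\in\cdot\,,\,Y\le x,\ T\le1/p),\qquad q=1-\|G\|,\qquad w=q\sum_{n\ge0}G^n,$$
and write $m=m(x)$, $\lambda=q/m$. We only consider $x$ with $m\ge\alpha_T/2$.

By (10), $p\le q\le p(1+\varepsilon(p))$, so $q\le Cp$ and $\lambda\le Cp$. Moreover, $w_x\ge(p/q)w$ and $e_{p/m}\ge(p/q)e_\lambda$. Hence $\|w_x-w\|$ and $\|e_{p/m}-e_\lambda\|$ are at most $2\varepsilon(p)$. It remains to estimate $\|\beta w-e_\lambda\|$.

We will apply Lemma 2 with $G_0=G_{x_*}$. Note that $\Pi\ge e^{-1}G_0^n/n!$ for every $n$, and that $G_x^n$ increases to the law of $S_n$ as $x\uparrow x_F$.

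**Step 2.** We construct $\beta$ when $c>0$. If $T$ is nonarithmetic, the union of the supports of the $S_n$ is asymptotically dense at infinity. If $T$ is arithmetic, this union contains all large multiples of $d$. See [3, Section V.4a].

In both cases we can find $b\ge0$ and compact intervals $I_1,I_2\subset[b,b+c]$, possibly single points, with $\max I_1<\min I_2$, each charged by the law of some $S_n$. Take $x_*$ so large that $\Pi(I_1)$ and $\Pi(I_2)$ are positive. Let $\rho_i$ be the normalized restriction of $\Pi$ to $I_i$, shifted by $-b$. Then (12) holds with $\nu=\delta_b$, so
$$\|w(\rho_1-\rho_2)\|\le C\sqrt p,\qquad x\ge x_* .$$

Let $h>0$ be the mean of $\rho_2$ minus the mean of $\rho_1$. Define $\beta$ by the density $h^{-1}(\rho_1[0,s]-\rho_2[0,s])$. This is a probability measure on $[0,c]$, with Laplace transform $\hat\beta(z)=(\hat\rho_1(z)-\hat\rho_2(z))/(hz)$.

**Step 3.** We prove the estimate when $c>0$. Let $D$ be the probability measure with density $G((s,\infty))/m$, $s\ge0$. Then $1-\hat G(z)=q+mz\hat D(z)$, so $\hat w(z)=\lambda/(\lambda+z\hat D(z))$. Comparing Laplace transforms, we obtain, for any $\kappa>0$,
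$$w-e_\lambda=w(1-e_\lambda)(1-D),\qquad (wD)(ds)=\lambda\,w((s,\infty))\,ds,\qquad\beta(1-e_\kappa)=\frac{(\rho_1-\rho_2)e_\kappa}{h\kappa}.\tag{14}$$

By (8),
$$\|e_\kappa(1-D)\|\le\frac4{\alpha_T}\int_0^\infty\min(1,\kappa s)\,\mathbf P(T>s)\,ds .$$
Fix $\kappa$, independently of $x$, so that the right-hand side is at most $1/2$. Put $\Delta=\beta(w-e_\lambda)$. Multiplying the identity
$$1=(1-e_\kappa)+e_\kappa D+e_\kappa(1-D)$$
by $\Delta$ and taking norms gives
$$\|\Delta\|\le2\|\Delta(1-e_\kappa)\|+2\|\Delta D\| .$$

By the first and third identities in (14),
$$\|\Delta(1-e_\kappa)\|\le\frac4{h\kappa}\|w(\rho_1-\rho_2)\|\le C\sqrt p .$$
By the second identity, $wD$ has a nonincreasing density bounded by $\lambda$. The first identity and (8) now give
$$\|\Delta D\|\le2\|wD(1-D)\|\le4\lambda\int s\,D(ds)=\frac{2\lambda}m\int s^2\,G(ds)\le C\varepsilon(p).$$
Finally, $\|\beta w-e_\lambda\|\le\|\Delta\|+2\lambda c$ by (8). This proves the lemma for $c>0$.

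**Step 4.** Let $c=0$, so that $T$ is spread out. For large $x_*$, some power $G_0^n$ dominates a nonzero measure with a bounded density. The convolution square of this density is continuous and not identically zero. So $\Pi$ dominates a positive multiple of Lebesgue measure on some interval $[b,b+2c_0]$ with $c_0>0$.

Thus (12) holds with $\nu$ uniform on $[b,b+c_0]$, $\rho_1=\delta_0$, $\rho_2=\delta_s$ and one $\gamma$ for all $s\in[0,c_0]$. Let $\beta_0$ be the measure supplied by Steps 2 and 3 for the lag $c_0$, increasing $x_*$ if necessary. By Lemma 2,
$$\|w-\beta_0w\|\le\sup_{0\le s\le c_0}\|w(1-\delta_s)\|\le C\sqrt p .$$
So the lemma holds with $\beta=\delta_0$. ∎

From now on, when $\alpha_T<\infty$, we write
$$m_k=m(\max(x_k,x_*)),\qquad\lambda_k=p_k/m_k .$$
Let $\mathcal L_{\mathcal R}$ denote conditional law given $\mathcal R$. We say that a sequence $(s_k)$ of real random variables has *property* (E) if a.s.
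$$\omega_n:=\Big\|\mathcal L_{\mathcal R}\big(s_n,(s_{k+1}-s_k)_{k\ge n}\big)-\mathcal L_{\mathcal R}(s_n)\otimes\bigotimes_{k\ge n}e_{\lambda_k}\Big\|\to0,\qquad n\to\infty.$$

We use Goldstein's theorem [5], see also [22, Chapter 4]. If two random sequences $(\xi_k)$ and $(\xi_k')$ in a Polish space satisfy $\|\mathcal L((\xi_k)_{k\ge j})-\mathcal L((\xi'_k)_{k\ge j})\|\to0$ as $j\to\infty$, then they can be coupled so that a.s. $\xi_k=\xi_k'$ for all large $k$.

**Lemma 4.** *If $(s_k)$ and $(s_k')$ have property (E), then an extension of the probability space carries a copy $(x_k^*,s_k^*)_k$ of $(x_k,s_k')_k$ such that a.s. $(x_k^*,s_k^*)=(x_k,s_k)$ for all large $k$.*

*Proof.* Condition on $\mathcal R$ and fix $n$. At a total cost $\omega_n+\omega_n'$ in total variation, we may suppose that both sequences have independent exponential increments after time $n$, independent of their values at time $n$.

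For these modified sequences, the distance between the laws from time $j>n$ onwards equals the distance between the laws at time $j$. Applying (8) to the last increment bounds this by
$$2\iint\min(1,\lambda_{j-1}|u-v|)\,\mathcal L_{\mathcal R}(s_n)(du)\,\mathcal L_{\mathcal R}(s_n')(dv).$$
This tends to zero as $j\to\infty$, because $\lambda_j\to0$. Letting then $n\to\infty$, we get
$$\|\mathcal L_{\mathcal R}((s_k)_{k\ge j})-\mathcal L_{\mathcal R}((s'_k)_{k\ge j})\|\to0\quad\text{a.s.}$$

The $x_k$ are $\mathcal R$-measurable. So, by dominated convergence, Goldstein's theorem applies to $(x_k,s_k)_k$ and $(x_k,s_k')_k$. The coupling is realized on an extension of the original space by the transfer theorem [12, Theorem 6.10]. ∎

The last lemma is used for the converse statements. It does not require $\alpha_T<\infty$.

**Lemma 5.** *Let $g$ be an increasing Lipschitz bijection of $[0,\infty)$, and suppose that (3) holds with $g$ in place of $\ell$. Then a.s. the paths $M$ and $Z\circ g$ take the same values near $x_F$, and $Z\circ g$ reaches each of these values after $M$, with a delay in $[0,c]$.*

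*Proof.* By (9),
$$\mathbf P(W_k\le c\mid\mathcal R)\le p_k\sum_{n\ge0}\mathbf P(S_n\le c)\le Cp_k .$$
The $k$-th holding time of $Z\circ g$ is at least $C^{-1}\eta_k/p_k$ in the representation above, so it obeys a bound of the same form. By Lemma 1 and the Borel–Cantelli lemma, all but finitely many holding times of both paths exceed $c$.

For $x$ close to $x_F$, (3) shows that $Z\circ g$ enters $[x,\infty)$ after $M$, with a delay in $[0,c]$. The same is true for $(x,\infty)$. So the times that the two paths spend at $x$ differ by at most $c$. If one of these times is positive, it exceeds $c$, and then the other is positive too. ∎

## 3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Choose $t_0$ with $\mathbf E[T;T\le t_0]\ge\alpha_T/2$. Redefine $\ell(t)=t/\mu(t_0)$ on $[0,t_0]$; this does not affect (3). For almost every $t>t_0$,
$$\ell'(t)=\frac1{\mu(t)}-\frac{t\,\mathbf P(T>t)}{\mu(t)^2}=\frac{\mathbf E[T;T\le t]}{\mu(t)^2}.\tag{15}$$
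Thus $1/(2\alpha_T)\le\ell'\le2/\alpha_T$ on $[0,\infty)$, and $\ell'(t)\to1/\alpha_T$.

Let $c$ be admissible. Let $B_k$ be i.i.d. variables with the law $\beta$ of Lemma 3, independent of everything else. Put
$$\sigma_k'=\sigma_k+B_k,\qquad\tau_k=\ell^{-1}(\Gamma_k).$$
The $\tau_k$ are the jump times of a copy of $Z\circ\ell$. We show that both sequences have property (E).

**Step 1.** We have
$$\sigma'_{k+1}-\sigma'_k=(V_k-B_k)+W_k+B_{k+1}.$$
Given $\mathcal R$, $(W_j)_{j<k}$ and $(B_j)_{j\le k}$, this increment has the law $\beta w_{x_k}$ shifted by $V_k-B_k$. By Lemma 3 and (8), once $x_k\ge x_*$, the distance of this law from $e_{\lambda_k}$ is at most
$$C\big(\sqrt{p_k}+\varepsilon(p_k)\big)+2\lambda_k(V_k+c).$$
Replacing the transition kernels one at a time shows that $\omega_n$ is at most the sum of these bounds over $k\ge n$. The series converges a.s. by Lemma 1. Hence $(\sigma_k')$ has property (E).

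**Step 2.** Given $\mathcal R$, the sequence $(\tau_k)$ is a Markov chain, and $\tau_{k+1}$ has hazard rate $p_k\ell'(t)$ on $t>\tau_k$. Let $H_k$ be the relative entropy of the conditional law of $\tau_{k+1}-\tau_k$ with respect to $e_{\lambda_k}$, averaged over $\tau_k$. Put $\varphi(y)=y\log y-y+1$, so that $\varphi(y)\le(y-1)^2$. Writing both densities in terms of their hazard rates gives
$$H_k=\mathbf E\Big[\int_{\tau_k}^{\tau_{k+1}}\lambda_k\,\varphi(m_k\ell'(t))\,dt\,\Big|\,\mathcal R\Big]\le m_kp_k\,\mathbf E\Big[\int_{\tau_k}^{\tau_{k+1}}\Big(\ell'(t)-\frac1{m_k}\Big)^2dt\,\Big|\,\mathcal R\Big].\tag{16}$$
The chain rule for relative entropy and Pinsker's inequality give $\omega_n^2\le2\sum_{k\ge n}H_k$. So it suffices to prove that $\sum_kH_k<\infty$ a.s.

Let $x\ge x_*$ and $p=\bar F(x)$, and put
$$f_p(t)=|\mu(t)-\mu(1/p)|+t\,\mathbf P(T>t)\le2\alpha_T .$$
By (13) and (15),
$$\big(\ell'(t)-1/m(x)\big)^2\le C\big(f_p(t)+\varepsilon(p)+\mathbf 1_{\{t\le t_0\}}\big).$$
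Fubini's theorem gives
$$p\int_0^{1/p}f_p(t)\,dt=2p\int_0^{1/p}t\,\mathbf P(T>t)\,dt=\varepsilon(p).$$
For $t>1/p$ we have $f_p(t)\le2t\,\mathbf P(T>1/p)\le2tp\,\varepsilon(p)$. Since also $p\le C\varepsilon(p)$, it follows that, for every $u>0$,
$$p\int_0^u\big(\ell'(t)-1/m(x)\big)^2dt\le C\varepsilon(p)\big(1+(pu)^2\big).$$

Now $\tau_{k+1}\le2\alpha_T\Gamma_{k+1}$ and $\mathbf E[(p_k\Gamma_{k+1})^2\mid\mathcal R]\le2Q_k^2$. Hence $H_k\le C\varepsilon(p_k)Q_k^2$ for large $k$, and this is summable by Lemma 1. So $(\tau_k)$ has property (E).

**Step 3.** By Lemma 4 there is a copy of $Z$ such that, for all large $k$, the $k$-th jump of $Z\circ\ell$ occurs at time $\sigma_k'\in[\sigma_k,\sigma_k+c]$ and leads to the value $x_k$. If $t\in[\sigma_k,\sigma_{k+1})$, then $t<\sigma'_{k+1}$ and $t+c\ge\sigma_k'$. For large $k$ this gives
$$Z(\ell(t))\le x_k=M(t)\le Z(\ell(t+c)),$$
which is (3).

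**Step 4.** Suppose that (3) holds for a lag $c$ that is not admissible. By Lemma 5, all late jump times of $Z\circ\ell$ lie in $\bigcup_n[S_n,S_n+c]$. There are two cases.

If $c=0$ and $T$ is not spread out, then a.s. all $S_n$ belong to one fixed Lebesgue null set. Every $\tau_k$ has a density, which gives a contradiction.

If $T$ is arithmetic and $c<d$, then $\mathbf P(\tau_k\in d\mathbb Z+[0,c])\to1$. But Step 2, applied with the lag $d$, shows that $(\tau_k)$ has property (E). Since $\lambda_k\to0$, the law of $\tau_k$ modulo $d$ converges to the uniform law. So the limit equals $c/d<1$, again a contradiction. ∎

*Proof of Theorem 2.* Suppose first that $\alpha_T<\infty$. Put
$$\theta_k=1-m_k/a,\qquad\psi(p)=\big(\mathbf E(T-1/p)^+\big)^2=\big(\alpha_T-\mu(1/p)\big)^2 .$$
We claim that
$$\sum_k\theta_k^2<\infty\ \text{ a.s. if }\alpha_T=a\text{ and }J<\infty,\qquad\sum_k\theta_k^2=\infty\ \text{ a.s. otherwise.}\tag{17}$$

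If $\alpha_T\ne a$, then $\theta_k$ has a nonzero limit. Let $\alpha_T=a$. By (13) and Lemma 1, the series $\sum\theta_k^2$ and $\sum\psi(p_k)$ a.s. converge or diverge together. By (11), $\mathbf E\sum\psi(p_k)=J$, which settles the case $J<\infty$.

For $J=\infty$ we use Shorrock's description of record values [21], see also [18, Section 4.1]. Put $\Lambda(dx)=dF(x)/\bar F(x-)$. The set $\{x_k\}$ is the union of a Poisson process, whose intensity is the continuous part of $\Lambda$, and an independent set containing each atom $x$ independently with probability $\Lambda\{x\}$. Since $\psi$ is bounded,
$$\mathbf E\exp\Big(-\sum_k\psi(p_k)\Big)\le\exp\Big(-\int\big(1-e^{-\psi(\bar F(x))}\big)\Lambda(dx)\Big)=0 .$$
This proves (17).

**Sufficiency.** Let $\alpha_T=a$ and $J<\infty$. Apply (16) to the clock $t/a$. The conditional mean of $\tau_{k+1}-\tau_k$ is now $a/p_k$, so $H_k\le a\theta_k^2/m_k\le2\theta_k^2$. By (17), the jump times $a\Gamma_k$ have property (E). Steps 1 and 3 of the previous proof give the coupling.

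**Necessity.** Suppose that the coupling exists, with $\alpha_T\le\infty$. For a step path with successive finite values $y_k$ and holding times $h_k$, put $\zeta_k=\bar F(y_k)h_k/a$. If $\alpha_T<\infty$, also compute $\theta_k$ from $y_k$ in place of $x_k$.

For the path $Z(t/a)$, the $\zeta_k$ are i.i.d. standard exponential and independent of the values. So a.s.
$$\frac1n\sum_{k\le n}e^{-\zeta_k}\to\frac12,\tag{18}$$
and, if $\alpha_T<\infty$ and $\sum\theta_k^2=\infty$,
$$\frac{\sum_{k\le n}\theta_k(1-\zeta_k)}{\sum_{k\le n}\theta_k^2}\to0 .\tag{19}$$
Relation (19) follows from Kolmogorov's variance criterion for the strong law, because $\sum_k\theta_k^2\big(1+\sum_{j\le k}\theta_j^2\big)^{-2}<\infty$.

By Lemma 5, after a shift of the index the two paths eventually have the same values, and their $\zeta_k$ differ by at most $cp_k/a$. These differences are summable. Therefore (18) and (19) hold for the path $M$ as well.

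Assume that $\alpha_T=\infty$. For $M$ we have $\zeta_k\ge p_kW_k/a$. By (9) and Fatou's lemma, with $p=\bar F(x)$,
$$\int e^{-ps/a}\,w_x(ds)=\frac1{1+p^{-1}\mathbf E[1-e^{-pT/a};\,Y\le x]}\to0,\qquad x\uparrow x_F .$$
The strong law for bounded independent variables, applied given $\mathcal R$, shows that the averages in (18) tend to zero. This contradiction proves that $\alpha_T<\infty$.

Assume next that $\alpha_T\ne a$ or $J=\infty$, so that $\sum\theta_k^2=\infty$ a.s. Apply Lemma 4 to $(\sigma_k')$ and to the partial sums of $\eta_k/\lambda_k$. For the path $M$ and all large $k$ it gives
$$x_k=x_k^*,\qquad\zeta_k=(1-\theta_k)\eta_k^*+O(p_k),$$
where the $\eta_k^*$ are i.i.d. standard exponential and independent of $(x_k^*)$. Then
$$\theta_k(1-\zeta_k)=\theta_k^2+\theta_k(1-\theta_k)(1-\eta_k^*)+O(p_k).$$
The $\theta_k$ are bounded, so the same strong law shows that the ratio in (19) tends to $1$. This contradiction proves necessity.

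**Conditions (4) and (5).** Let $\alpha_T<\infty$. We have $J=\mathbf E[\psi(\bar F(Y))/\bar F(Y-)]$, and $\psi$ is bounded and nondecreasing. The quantile construction of $Y$ provides a uniform variable $U$ with $\bar F(Y)\le U\le\bar F(Y-)$. Hence $J\le\int_0^1\psi(u)\,du/u$. If $\bar F(x)\ge b\bar F(x-)$ for some $b>0$ and all $x<x_F$, then also $J\ge b\int_0^1\psi(bu)\,du/u$. Finally,
$$\int_0^1\psi(u)\frac{du}u=\mathbf E\int_1^\infty(T_1-t)^+(T_2-t)^+\frac{dt}t .$$
The inner integral lies between $\frac14T_1T_2\log^+(\min(T_1,T_2)/2)$ and $T_1T_2\log^+\min(T_1,T_2)$. So its expectation is finite exactly when (5) holds. ∎

*Proof of Corollary 1.* (i) By (3), for large $k$ we have $\bar X(t)=x_k=Z(\ell(t))$ on $[\sigma_k+V_k+c,\sigma_{k+1})$. For any $x<x_F$, all but finitely many record cycles have maxima above $x$. By the strong law, the exceptional set has upper density at most $\mathbf E[T+c;\,Y>x]/\alpha_T$. Now let $x\uparrow x_F$.

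Fix $0<y<1$. By (2), (3) and $S_{N(t)}/t\to1$, a.s. for large $t$,
$$Z(\ell((1-y)t))\le\bar X(t)\le Z(\ell((1+y)t)).$$
By symmetry of the Poisson arrival times, $\mathbf P(Z(s')\ne Z(s))\le1-s'/s$ for $s'<s$. Hence $\limsup_t\mathbf P(\bar X(t)\ne Z(\ell(t)))\le2y$, and $y$ is arbitrary.

(ii) Apply Theorem 1, with $c=1$, to a process with cycles of length one on which it takes i.i.d. values with distribution function $F$. For this process $M(t)=z_{\lfloor t\rfloor+1}$, and $\ell(t)=t$ for $t\ge1$. We obtain a coupling in which eventually
$$z_{\lfloor s\rfloor}\le Z(s)\le z_{\lfloor s\rfloor+1}.$$
For $X$, choose an admissible $c\le\alpha_T$; in the arithmetic case this is possible because $d\le\alpha_T$. Then $\ell(t+c)\le\ell(t)+2$ for large $t$. Joining the two couplings along $Z$ by the transfer theorem gives (6).

(iii) Let $(s_i,u_i)$ be a unit Poisson process on $(0,\infty)^2$. The jump times of $s\mapsto\min\{u_i:s_i\le s\}$ form a Poisson process of intensity $ds/s$, see [18, Section 4.3]. For continuous $F$, the process $\bar F(Z(s))$ is distributed as this minimum truncated at $1$, and the truncation matters only for a finite time. Apply Theorem 1 with $c=0$, and note that $\ell'(t)/\ell(t)\sim1/t$.

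Under (4), the same arguments apply with Theorem 2 in place of Theorem 1 for $X$. ∎

*Proof of Corollary 2.* The variable $u_n=\bar F(z_n)$ is the minimum of $n$ independent uniform variables. We use the criteria of [19]. Suppose that $b_n/n$ is eventually nonincreasing. Then $\mathbf P(nu_n\le b_n\text{ i.o.})$ is $0$ or $1$ according as $\sum b_n/n$ converges or diverges. If also $b_n$ is eventually nondecreasing, then $\mathbf P(nu_n\ge b_n\text{ i.o.})$ is $0$ or $1$ according as $\sum(b_n/n)e^{-b_n}$ converges or diverges.

Take $b_n=(\log n)^{-1}L_2(n)^{-y}$ in the first criterion and $b_n=L_2(n)+yL_3(n)$ in the second. This gives, a.s.,
$$\limsup_{n\to\infty}\frac{-\log u_n-\log n-L_2(n)}{L_3(n)}=1,\qquad\limsup_{n\to\infty}\frac{nu_n-L_2(n)}{L_3(n)}=2 .$$
By (6) and $\ell(t)\sim t/\alpha_T$, both relations in (7) hold with $M$ in place of $\bar X$.

The first relation passes to $\bar X$ by (2), because $S_{N(t)+1}/t\to1$. In the second, $\bar X\le M$ gives the lower bound, and the upper bound needs checking only inside record cycles. For $t\in[\sigma_{k+1},\sigma_{k+1}+V_{k+1})$ we have $\bar X(t)\ge x_k$, so
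$$\ell(t)\bar F(\bar X(t))\le\lim_{s\uparrow\sigma_{k+1}}\ell(s)\bar F(M(s))+Cp_kV_{k+1}\le L_2(t)+(2+o(1))L_3(t).$$
The last inequality uses the relation for $M$ and $p_kV_{k+1}\to0$ from Lemma 1. ∎

## 4 Applications

**Example 1** (Queuing system $GI/G/1$). Assume that the mean service time is smaller than the mean interarrival time, which is finite. Assume also that a service time exceeds an interarrival time with positive probability. Let $X(t)$ be the waiting time of customer number $\lfloor t\rfloor$, where customer $0$ finds the system empty.

Here $T$ is the number of customers served in a busy period, and $Y$ is their largest waiting time. We have $x_F=\infty$, $\alpha_T<\infty$ and $\mathbf P(T=1)>0$, so $c=1$ is admissible. Use the right inequality in (3) at $t=S_n-1$, and the left one as $t\uparrow S_n$. Since $Z\circ\ell$ a.s. has no jumps at integers, we get the following.

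**Corollary 3.** *Under these assumptions there is a coupling in which, a.s. for all large $n$, the largest waiting time in the first $n$ busy periods equals $Z(\ell(S_n))$. If the service time has a finite moment of some order $r>1$, then $\ell(S_n)$ can be replaced by $S_n/\alpha_T$.*

For the last claim, the moment assumption implies $\mathbf ET^r<\infty$, see [6, Chapter 3], and hence (5). The corresponding application in [13] requires Cramér's condition, whereas Corollary 3 allows heavy-tailed service times.

**Example 2** (Birth and death processes). Let $X$ be an irreducible positive recurrent birth and death process on $\{0,1,2,\dots\}$, with birth rates $q_i^+$, death rates $q_i^-$ and $X(0)=0$. Cycles end at the returns to $0$, and the classical ruin formula gives
$$\bar F(n)=\Big(\sum_{k=0}^n\prod_{i=1}^k\frac{q_i^-}{q_i^+}\Big)^{-1}.$$
Each cycle begins with an exponential holding time, so $T$ has a density and $c=0$ is admissible.

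**Corollary 4.** *For every such process there is a coupling in which $M(t)=Z(\ell(t))$ for all large $t$ a.s. If $T$ has a finite exponential moment, there is a coupling in which, a.s. for all large $t$,*
$$Z\Big(\frac{t-C\log t}{\alpha_T}\Big)\le\bar X(t)\le M(t)=Z\Big(\frac t{\alpha_T}\Big).$$

The second claim follows from Theorem 2 and (2), since $T_n\le C\log n$ eventually by the Borel–Cantelli lemma. It covers the stable $M/M/m$ queue and the subcritical linear process with immigration treated in [13]. It also covers the $M/M/\infty$ queue, which lies outside the theorems of that paper.

**Example 3** (Long cycles). Let $F$ be continuous, and let $\mathbf P(T>t)\sim t^{-1}(\log t)^{-b}$ with $b>1$. Then $\alpha_T<\infty$ and $\mathbf E(T-t)^+\sim(\log t)^{1-b}/(b-1)$. Theorem 1 applies for every $b>1$, with
$$\ell(t)=\frac t{\alpha_T}\Big(1+\frac{1+o(1)}{\alpha_T(b-1)(\log t)^{b-1}}\Big).$$
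By Theorem 2, a linear clock with an admissible lag is possible if and only if $b>3/2$, whatever the dependence between $T$ and $Y$.
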